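# Open-Loop Covariance Steering of Linear Stochastic Systems with Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether covariance steering through hybrid transitions needs feedback. We consider an $n$-dimensional linear stochastic system with one flat wall, Newton's impact law, noise in the input channels, and a Gaussian initial law restricted to the free side of the wall. We assume controllability from the contact impulse and a rank condition that lets the input prescribe the gap to the wall. For restitution strictly between $0$ and $1$, a deterministic input attains exactly any mean off the wall together with any covariance strictly above the error covariance of the Kalman filter that observes the gap. This holds for every horizon and every positive noise level, and a perfect gap sensor cannot improve on the bound. We also determine the closure of the set of reachable laws. With a budget of $N$ impacts, the determinant of the covariance obeys a lower bound. That bound is sharp when the system is observable from the gap, $N\ge4n-4$, the noise is weak, and the mean is left free. All results concern the event-triggered system, without saltation approximation.

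**Keywords:** Stochastic control, covariance control, hybrid systems, sensorless control

## 1 Introduction

Covariance control prescribes the spread of the state of a stochastic system [2, 3]. For linear dynamics this requires feedback, because a deterministic input only translates the distribution. When only an output is measured, the limit is set by estimation. Under controllability and observability, every covariance strictly above the Kalman filter error covariance can be reached, and every reachable covariance dominates it [4].

Hybrid systems combine smooth flows with jumps triggered by guards. To first order, a jump acts on perturbations through the saltation matrix [5]. Yu, Frias Franco, Johnson and Chen [1] fix a mean trajectory, compute its saltation matrix, and find the optimal covariance steering feedback for the resulting linear model.

The saltation matrix itself depends on the mean trajectory, so a deterministic input can change the covariance of a hybrid system. This raises the question of which covariances can be reached with no measurement at all.

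This work answers the question for linear systems with one wall, under the rank conditions (A1) and (A2) of Section 3. For restitution in $(0,1)$, the threshold is the Kalman filter error covariance, just as if the gap were measured continuously and exactly (Theorem 1). With a limited number of impacts, elastic or not, there is also a volume obstruction. For observable systems with weak noise, free terminal mean and at least $4n-4$ impacts, it gives the exact threshold (Theorem 2).

The mechanism is that the time of a fast impact encodes the gap. The input scheduled for that time therefore acts as an arbitrary nonlinear function of the gap. Such impacts can sort the sample paths by their past gap values, steer each group separately, and merge the groups again.

The closest earlier works are as follows. Open-loop stabilization of juggling is well established [6, 7]. Council, Yang and Revzen [8] encode a deadbeat control law in a feedforward leg motion, and Zhu et al. [9] tune saltation matrices to stabilize periodic orbits. The idea that event timing can replace a sensor is theirs. Walls also reduce uncertainty in sensorless manipulation [10] and shape the covariance of kinematic swarms [11]. These works do not characterize the covariances reachable under persistent noise. Without noise, approximation of Hamiltonian maps has been studied for potential forces [12] and for mirror reflections together with their inverses [13]. Our sorting argument borrows from rearrangeable switching networks [14] and cube permutations [15], and the volume bound adapts Gardner's restacking argument [16].

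Section 2 collects background, and Section 3 states the problems and the two main tools. Sections 4 and 5 treat unlimited and limited numbers of impacts. Section 6 gives examples and Section 7 concludes. The longer proofs of lemmas are in the appendices.

## 2 Preliminaries

A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the volume of a set, and $\|\cdot\|$ is the $L^8$ norm of a random vector. The constant $C$ may change from line to line.

### 2.1 Filtering from a Noise-Free Output

Let $c'B=0$, and let
$$dY=AY\,dt+\sqrt\epsilon B\,dW,\qquad Y(0)\sim\mathcal N(0,\Sigma_0),\quad\Sigma_0\succ0,\tag{1}$$
with $W$ a standard Wiener process independent of $Y(0)$. Let $\mathcal Z_t$ be the $\sigma$-field generated by $c'Y$ on $[0,t]$. The filtering error
$$\tilde Y(t)\triangleq Y(t)-\mathbb E[Y(t)\mid\mathcal Z_t]\sim\mathcal N(0,P(t))$$
is independent of $\mathcal Z_t$. By martingale convergence, $\|\tilde Y(t)-\tilde Y(T)\|\to0$ as $t\uparrow T$.

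The derivative of $c'Y$ is $c'AY$. Hence $H\tilde Y(t)=0$ for $t>0$, where $H\triangleq[c,\ A'c]'$.

If $c'AB\ne0$, then $P$ solves the Kalman–Bucy equation [17]
$$\dot P=AP+PA'+\epsilon BB'-\frac{kk'}{\epsilon|B'A'c|^2},\qquad k=P(A')^2c+\epsilon BB'A'c,\tag{2}$$
from $P(0^+)=\Sigma_0-\Sigma_0H'(H\Sigma_0H')^{-1}H\Sigma_0$. The proofs use only the definition of $P$.

### 2.2 Prescribing an Output

Suppose that
$$\begin{bmatrix}sI-A&-B\\c'&0\end{bmatrix}\quad\text{has full row rank for every }s\in\mathbb C.\tag{3}$$
Then $(A,B)$ is controllable, and the Smith form gives this matrix a polynomial right inverse. Its last column consists of polynomial vectors with $(sI-A)\mathsf x(s)=B\mathsf u(s)$ and $c'\mathsf x(s)=1$.

For a smooth scalar function $w$, we can therefore add $\mathsf x(d/dt)w$ to a trajectory and $\mathsf u(d/dt)w$ to its input. We call this *raising* the trajectory by $w$. It adds $w$ to the output $c'x$ and changes nothing on intervals where $w$ vanishes.

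### 2.3 Rearrangements

The symmetric decreasing rearrangement $\rho^*$ of a density $\rho$ is the radially nonincreasing density whose superlevel sets have the same volumes as those of $\rho$. We use two facts [18, Ch. 3]. The $\rho$-mass of a set is at most the $\rho^*$-mass of the centered ball of equal volume. Also, rearrangement does not increase $L^1$ distances.

## 3 Problem Formulation

### 3.1 Linear Systems with Impacts

The *gap* is $z=c'X$ and its velocity is $v=c'AX$. For $\epsilon>0$ and restitution $0<r\le1$, the dynamics on $[0,T]$ are
$$dX=(AX+g)\,dt+B(u\,dt+\sqrt\epsilon\,dW)\qquad\text{while }z>0,\tag{4a}$$
$$X(t^+)=X(t^-)-(1+r)\,v(t^-)\,b\qquad\text{when }z=0,\ v(t^-)<0.\tag{4b}$$
Here $c'B=0$, $c'g=c'b=0$ and $c'Ab=1$, so that $\dot z=v$ and $v(t^+)=-rv(t^-)$. Linear mechanical systems with one frictionless unilateral constraint have this form.

Paths are right-continuous. If the wall is reached with $v=0$, or if impacts accumulate, we adopt the convention that the contact *closes*: a force along $b$ holds $z=v=0$ from then on. The inputs constructed below make closure arbitrarily unlikely.

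The initial state is $X(0)=m_0+Y(0)$, conditioned on $z(0)>0$. This event lies in $\mathcal Z_0$ and has positive probability. After conditioning, $\tilde Y(t)$ is therefore still $\mathcal N(0,P(t))$ and independent of $\mathcal Z_t$. Probabilities and norms grow by at most a constant factor.

*Assumptions.*

- **(A1)** The pair $(A,b)$ is controllable.
- **(A2)** The rank condition (3) holds.

**Lemma 1.** Start (4) at any time. Let $X^f$ solve (4a) from the same state with the wall removed, and let $\tau$ be the first time with $z=0$. Then $X-X^f$ is a causal measurable function of the path $c'X^f$, and
$$|X(t)-X^f(t)|\le C\,\mathbf 1_{\{\tau\le t\}}\sup_{[\tau,t]}|c'AX^f|,$$
where $C$ depends only on $A,b,c,T$.

**Proof:** See Appendix A. $\square$

### 3.2 Covariance Steering without Feedback

An *open-loop input* is a deterministic function $u\in L^2[0,T]$.

**Problem 1.** Determine which laws, means and covariances of $X(T)$ can be produced by open-loop inputs.

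We call $\Sigma_T\succ0$ *reachable with $N$ impacts* if, for every $\delta>0$, some open-loop input has two properties. First, $\operatorname{Cov}X(T)=\Sigma_T$, with no condition on the mean. Second, with probability at least $1-\delta$ there are at most $N$ impacts and no closure.

**Problem 2.** Determine which covariances are reachable with $N$ impacts.

The next lemma turns approximate steering into exact steering. In it, $\theta$ is either a mean–covariance pair or a covariance alone.

**Lemma 2.** Let $\theta\mapsto u_\theta\in L^2$ be continuous on the closed ball of radius $\varrho$ about $\theta_T$. Let $\Psi(\theta)$ be the corresponding terminal moments under $u_\theta$. If $|\Psi(\theta)-\theta|\le\varrho$ on the ball, then $\Psi(\theta)=\theta_T$ for some $\theta$.

**Proof:** The state $X(T)$ is a fixed measurable function of $X(0)$ and the forcing path $\int u+\sqrt\epsilon W$. For $u=0$ it has moments of all orders, by Lemma 1. The Cameron–Martin density of the shifted forcing is continuous in mean square as a function of $u\in L^2$, so $\Psi$ is continuous. Apply Brouwer's theorem to $\theta\mapsto\theta_T+\theta-\Psi(\theta)$. $\square$

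### 3.3 Fast Impacts

If a noise-free trajectory meets the wall with velocity $v^-$ and acceleration $\ddot z^-$, its saltation matrix is
$$\Xi=S+(1+r)\frac{\ddot z^-}{v^-}\,bc',\qquad S\triangleq I-(1+r)(bc'A+Abc').\tag{5}$$
We have $c'S=-rc'$ and $Sb=-rb$. The matrix $S$ is the identity on $\ker H$, and it has the double eigenvalue $-r$ on the complementary invariant plane $\operatorname{span}(b,Ab)$. Thus $\det\Xi=\det S=r^2$, and the powers of $S$ are bounded when $r<1$.

The term in $bc'$ looks like output feedback, with a gain chosen by the open-loop input. We need its nonlinear version. A *kick program* on $[0,T_1]$ consists of times $0\le t_1\le\dots\le t_N\le T_1$ and smooth Lipschitz functions $f_k$. Its state $\xi$ starts at $Y(0)$, follows the equation in (1), and jumps by
$$\xi(t_k^+)=S\xi(t_k^-)+b\,f_k\big(c'\xi(t_k^-)\big).\tag{6}$$
Coincident kicks are applied in order.

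In a *family* of programs, the times are fixed and $f_k$ depends on a parameter $\theta$ in a compact set. The Lipschitz constants are uniform, and $f_k$ and its derivatives are jointly continuous. Then $\xi(T_1)$ is continuous in $L^8$ with respect to the times and to $\epsilon\ge0$, uniformly in $\theta$. In particular, the times can be made distinct and interior with arbitrarily small error.

**Lemma 3.** Assume (A2). Consider a family of programs with $0<t_1<\dots<t_N<T_1\le T$. Let $x^0$ be a noise-free, wall-free trajectory from $m_0$ whose smooth input depends affinely on $\theta$. For large $V$ there are smooth open-loop inputs, continuous in $\theta$, such that
$$\|X(T_1)-\bar x(T_1)-\xi(T_1)\|\to0\qquad(V\to\infty).$$
Here $\bar x$ is deterministic. Near $T_1$, it and the input are those of $x^0$ raised by the constant $V^{1/4}$. The probability of exactly $N$ impacts and no closure on $[0,T_1]$ tends to one. Both limits are uniform in $\theta$.

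**Proof:** See Appendix B. $\square$

### 3.4 Sorting the Sample Paths

Let $\eta$ be the state of (6) when all $f_k=0$, and let $\Phi$ be its transition matrix. Define
$$y_k=c'\eta(t_k^-),\qquad b_k=\Phi(T_1,t_k^+)b,\qquad\ell_k'=c'\Phi(T_1,t_k^-)^{-1}.$$
Note that $\ell_k'b_k=0$. On a path where the kicks take the values $a_1,\dots,a_N$,
$$c'\xi(t_k^-)=y_k+\ell_k'\sum_{i<k}a_ib_i,\qquad\xi(T_1)=\eta(T_1)+\sum_ka_kb_k.\tag{7}$$
A strictly increasing schedule is *regular* if any $n$ consecutive $b_k$ are linearly independent and all $\ell_k'b_{k\pm1}$ are nonzero.

**Lemma 4.** Under (A1), regular schedules are dense, even with $t_N$ held fixed.

Fix a regular schedule with $N\ge p+q+2n-4$, where $p,q\ge1$. Take $M$ distinct *labels* $\alpha\in\mathbb Z^p$, paired with distinct words $\beta\in\mathbb Z^q$ and with vectors $|d_\alpha|\le D$. There are numbers $a_{\alpha k}$, affine in $d_\alpha$ and bounded by $CM^2D$, with the following properties.

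1. $\sum_ka_{\alpha k}b_k=d_\alpha$.
2. For $k\le p$, $a_{\alpha k}$ depends only on $\alpha_1,\dots,\alpha_k$. For $j\le q$, $a_{\alpha,N+1-j}$ depends only on $\beta_1,\dots,\beta_j$.
3. The offsets $o_{\alpha k}=\ell_k'\sum_{i<k}a_{\alpha i}b_i$ of two labels differ by at least $D$, with two exceptions. One is that $k\le p$ and the labels agree before position $k$. The other is that $k=N+1-j$, $j\le q$, and their words $\beta$ agree before position $j$.

The constant $C$ depends only on the system and the schedule.

**Proof:** See Appendix C. $\square$

Call two labels *tied at $k$* if property 2 forces their $k$th kicks to be equal. Suppose that we have bounded intervals $\mathcal I_{\alpha k}$ such that, for each $k$,
$$\text{the sets }o_{\alpha k}+\mathcal I_{\alpha k}\text{ coincide for tied labels and are otherwise disjoint.}\tag{8}$$
Let $f_k$ equal $a_{\alpha k}$ on $o_{\alpha k}+\mathcal I_{\alpha k}$ and zero elsewhere. Induction in (7) gives
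$$\xi(T_1)=\eta(T_1)+d_\alpha\quad\text{whenever }y_k\in\mathcal I_{\alpha k}\text{ for all }k.\tag{9}$$
On every path,
$$|\xi(T_1)-\eta(T_1)|\le CM^2D.\tag{10}$$

Now mollify the $f_k$. This preserves (10), and it preserves (9) unless some $y_k$ is close to an endpoint of its interval. Each $y_k$ has a density, so that event contributes an arbitrarily small error in $L^8$. If the $d_\alpha$ depend continuously on $\theta$ and (8) holds throughout, the result is a family of programs.

## 4 Results for an Unlimited Number of Impacts

We first show that finitely many kicks can read almost everything that the Kalman filter knows.

**Lemma 5.** Assume (A1). For any $T_1,\delta>0$ there are an integer $p$, a regular schedule with $N=p+2n-3$ and $t_N=T_1$, and a matrix $K$ such that
$$\|\eta(T_1)-\tilde Y(T_1)-K(y_1,\dots,y_p)'\|\le\delta.$$

**Proof:** See Appendix D. $\square$

**Theorem 1 (Reachable laws and covariances).** Assume (A1), (A2) and $0<r<1$. Let $T,\epsilon>0$ be arbitrary.

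**(a)** In the quadratic Wasserstein distance, the closure of the set of laws of $X(T)$ under open-loop inputs is
$$\big\{\nu*\mathcal N(0,P(T)):\ \nu\text{ is a law on }\{c'x\ge0\}\text{ with finite second moment}\big\}.$$

**(b)** If $c'm_T>0$ and $\Sigma_T\succ P(T)$, then some smooth open-loop input gives exactly
$$\mathbb EX(T)=m_T,\qquad\operatorname{Cov}X(T)=\Sigma_T.$$
Conversely, every attainable pair satisfies $c'm_T\ge0$ and $\Sigma_T\succeq P(T)$.

**Proof:** *Necessity.* The process $X^f-Y$ is deterministic, so Lemma 1 shows that $X(T)-\tilde Y(T)$ is $\mathcal Z_T$-measurable. It is therefore independent of $\tilde Y(T)$. It lies in the half-space because $c'\tilde Y(T)=0$. This gives the stated form of the law and the converse in (b). The set in (a) is closed, since along a convergent sequence the factors $\nu$ have bounded second moments and hence a weak limit point.

*Reduction.* Use coordinates with $x_1=c'x$. Let $\nu_0$ be a compactly supported law. Let $(m,L)$ range over a compact set, with $L$ lower triangular, $L_{11}>0$, and
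$$c'(m+Lx)\ge\gamma>0\quad\text{on the support of }\nu_0.\tag{11}$$
We will construct inputs, continuous in $(m,L)$, for which $X(T)$ is uniformly and arbitrarily close in mean square to
$$m+LG+\tilde Y(T),\tag{12}$$
where $G\sim\nu_0$ is independent of $\tilde Y(T)$.

Taking $m=0$ and $L=I$ then proves (a), because compactly supported laws on the open half-space are dense.

For (b), let $(m,\Sigma)$ range over a small ball about $(m_T,\Sigma_T)$, and let $L$ be the Cholesky factor of $\Sigma-P(T)$. Choose $\nu_0$ with mean zero and identity covariance, and give its first coordinate a two-point law whose negative value is close to zero. Then (11) holds, (12) has moments $(m,\Sigma)$, and Lemma 2 applies.

*Step 1: the kick program.* Fix a small $\delta$, put $T_1=T-\delta$, and take the schedule of Lemma 5. Since $y_1=c'Y(t_1)$ has a density, we can choose $G\sim\nu_0$ as a function of $y_1$. It is then independent of $\tilde Y(T)$.

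For a large integer $R$, use the $M$ labels $\alpha\in\{-R^2,\dots,R^2\}^p$, with
$$\mathcal I_{\alpha k}=\tfrac1R\big[\alpha_k-\tfrac12,\alpha_k+\tfrac12\big)\quad(k\le p),\qquad\mathcal I_{\alpha k}=[-R,R]\quad(k>p).$$
Let $G_\alpha$ be the conditional mean of $G$ given $y_1\in\mathcal I_{\alpha1}$. Sort the labels by $c'G_\alpha$, and add $i/(RM)$ to the first coordinate of the $i$th vector. The numbers $c'G_\alpha$ are now at least $1/(RM)$ apart. Evaluated at the label of the path, $G_\alpha$ tends to $G$ in $L^8$ as $R\to\infty$.

Apply Lemma 4 with $q=1$, any distinct words $\beta$, and
$$d_\alpha=S^{-k_0}LG_\alpha-K\alpha/R.$$
Since $\ell_N'=-c'/r$ and $\ell_N'b_N=0$,
$$o_{\alpha N}=\ell_N'd_\alpha=(-r)^{-k_0-1}L_{11}\,c'G_\alpha+O(R).$$
An integer $k_0=O(\log R)$ makes these offsets more than $2R$ apart, which gives (8) for $k=N$. We can take $D>2R+1$ polynomial in $R$. For $k<N$, two labels are either separated by property 3, or $k\le p$ and they agree before position $k$. In the latter case their offsets are equal. Hence (8) holds for all $k$.

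Append $k_0$ kicks with $f=0$ at time $T_1$, which multiplies the state by $S^{k_0}$. We have $S\tilde Y(T_1)=\tilde Y(T_1)$. Whenever (9) applies, the final state is therefore
$$\tilde Y(T_1)+LG_\alpha+S^{k_0}\big(\eta(T_1)-\tilde Y(T_1)-K\alpha/R\big).$$
The probability that some $|y_k|>R$ has Gaussian decay in $R$, while (10) is polynomial in $R$. The powers of $S$ are bounded. Taking $R$ large, mollifying, and then moving the times apart gives a family with
$$\|\xi(T_1)-\tilde Y(T_1)-LG\|\le C\delta,\tag{13}$$
where $C$ is independent of $\delta$.

*Step 2: realization.* Choose $x^0$ with $x^0(T)=m$ and apply Lemma 3. For large $V$, the bound (13) holds with $X(T_1)-\bar x(T_1)$ in place of $\xi(T_1)$.

*Step 3: descent.* It remains to remove the height $V^{1/4}$. On $[T_1,T]$, use the input of $x^0$ raised by a smooth nonincreasing function $w$. Let $w$ equal $V^{1/4}$ near $T_1$, vanish near $T$, and satisfy
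$$|\dot w|\le2(1+w^2)/\delta.\tag{14}$$
This is possible for every $V$, because $\arctan w$ has to fall by less than $\pi/2$.

Let $X^f$ be the wall-free continuation of $X(T_1)$, and write its gap as $w+\zeta$. The variable $U=1+\sup(|\zeta|+|\dot\zeta|)$ satisfies $\|U\|\le C$. By (11) and (13), $\zeta(T_1)\ge\gamma-C\delta$ up to an error of norm $C\delta$. A contact requires $\zeta\le0$, and $\zeta$ moves by at most $\delta U$. Markov's inequality therefore bounds the probability of a contact in $[T_1,T]$ by $C\delta^8$.

After a contact we have $w\le U$, so (14) bounds the free gap velocity by $CU^2/\delta$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb E|X(T)-X^f(T)|^2\le C\delta^{-2}\|U\|^4\delta^4\le C\delta^2.$$
Finally, $\|X^f(T)-m-LG-\tilde Y(T_1)\|\le C\sqrt\delta$, and $\tilde Y(T_1)\to\tilde Y(T)$ as $\delta\to0$. This proves the approximation of (12). $\square$

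**Remark 1.** The necessity argument also applies to any $\mathcal Z_t$-adapted input of finite expected energy. Feedback from a perfect gap sensor therefore does not enlarge the set in (a).

## 5 Results for a Limited Number of Impacts

This section allows $0<r\le1$. Let $\rho_0$ be the density of $X(0)$, and define
$$\Delta_0\triangleq\det\operatorname{Cov}(\rho_0^*),\qquad J_N\triangleq r^{2N}e^{T\operatorname{Tr}A}.$$
As the initial mean moves away from the wall, $\Delta_0$ tends to $\det\Sigma_0$.

**Lemma 6.** Fix the input and the noise path, and let $\mathcal E$ be open. The initial states that end in $\mathcal E$ after at most $N$ impacts, without closure, have volume at most $|\mathcal E|/J_N$.

**Proof:** See Appendix E. $\square$

To attain this bound, the first $n$ kicks will cut the distribution into cells, and the last $n$ will pack the cells together. The next lemma shows that almost no volume need be lost to a mismatch of cell shapes.

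**Lemma 7.** Assume (A1), let $(A,c')$ be observable, and let $N\ge2n$ and $T_1=T$. For every $\delta>0$ there are a regular schedule in $(0,T)$ and widths $h_k>0$ such that the parallelepipeds
$$\mathcal K_{\rm in}=\{x:|\ell_k'x|\le h_k/2,\ k\le n\},\qquad\mathcal K_{\rm out}=\{x:|\ell_k'x|\le h_k/2,\ k>N-n\}$$
are bounded, $\mathcal K_{\rm in}\subset\operatorname{int}\mathcal K_{\rm out}$, and $|\mathcal K_{\rm out}|\le(1+\delta)|\mathcal K_{\rm in}|$.

**Proof:** See Appendix F. $\square$

**Theorem 2 (Covariances reachable with $N$ impacts).** Let $0<r\le1$ and $\Sigma_T\succ0$.

**(a)** For any $N$ and $\epsilon$, if $\Sigma_T$ is reachable with $N$ impacts, then
$$\det\Sigma_T\ge r^{4N}e^{2T\operatorname{Tr}A}\Delta_0.\tag{15}$$

**(b)** Assume (A1), (A2), observability of $(A,c')$, and $N\ge4n-4$. If (15) is strict, then $\Sigma_T$ is reachable with $N$ impacts for all sufficiently small $\epsilon>0$.

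**Proof:** (a) Let $Z\sim\rho_0^*$, $\lambda=(\det\Sigma_T/J_N^2)^{1/n}$ and $m=\mathbb EX(T)$. The ellipsoid
$$\mathcal E_s=\{x:(x-m)'\Sigma_T^{-1}(x-m)<s\}$$
has $J_N$ times the volume of the ball of squared radius $\lambda s$. Condition on the noise, and use Lemma 6 and Section 2.3. This gives
$$\mathbb P(X(T)\notin\mathcal E_s)\ge\big(\mathbb P(|Z|^2>\lambda s)-\delta\big)_+ .$$
The left side integrates to $n$ over $s>0$. Letting $\delta\to0$ yields $n\ge\mathbb E|Z|^2/\lambda=n\Delta_0^{1/n}/\lambda$, which is (15).

(b) We design the program for $\epsilon=0$, so that $y_k=\ell_k'\eta(T)$. Let $\rho$ be the density of $\eta(T)$, and let $Z_T\sim\rho^*$. Then $\det\operatorname{Cov}Z_T=J_N^2\Delta_0$. Apply Lemma 7 with the ratio $\vartheta=|\mathcal K_{\rm out}|/|\mathcal K_{\rm in}|$ so close to one that
$$\vartheta^2J_N^2\Delta_0<\det\Sigma_T.$$

*Step 1: restacking.* For a small mesh $h$ and $\alpha,\beta\in\mathbb Z^n$, define $x_\alpha$ and $\hat x_\beta$ by
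$$\ell_j'x_\alpha=hh_j\alpha_j,\qquad\ell_{N+1-j}'\hat x_\beta=hh_{N+1-j}\beta_j,\qquad j=1,\dots,n.$$
The cells $x_\alpha+h\mathcal K_{\rm in}$ tile $\mathbb R^n$. Keep the $M=O(h^{-2n})$ cells with $|x_\alpha|\le1/h$, and rank them by decreasing $\rho$-mass. Rank the points $\hat x_\beta$ by increasing $\hat x_\beta'\Sigma_T^{-1}\hat x_\beta$. Pair each $\alpha$ with the $\beta$ of equal rank.

As $h\to0$, the cell averages of $\rho$ converge to $\rho$ in $L^1$, so their rearrangements converge to $\rho^*$. Hence the rank of the cell containing $\eta(T)$, multiplied by $h^n|\mathcal K_{\rm in}|$, converges in law to the volume of the ball of radius $|Z_T|$.

The first $\lfloor s/(h^n|\mathcal K_{\rm in}|)\rfloor$ points $\hat x_\beta$ become uniformly distributed in the centered $\Sigma_T$-ellipsoid of volume $\vartheta s$. The masses decrease with rank, so the law of the assigned point is a mixture of uniform laws on such initial segments. It therefore converges to the law of $\mu\Sigma_T^{1/2}Z_T$, where the scalar $\mu>0$ is fixed by $\det(\mu\Sigma_T^{1/2})=\vartheta$.

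Second moments converge too. Indeed, the mass beyond the first $i$ ranks is at most the mass outside any ball covered by $i$ cells, and $\rho$ has Gaussian tails. The limiting covariance is $\kappa\Sigma_T$, with determinant $\vartheta^2J_N^2\Delta_0$. Thus $\kappa<1$.

*Step 2: routing.* Use the coordinates $\ell_{N+1-j}'x/h_{N+1-j}$, $j=1,\dots,n$, in which $\hat x_\beta=h\beta$. For $\Sigma$ in a small ball about $\Sigma_T$, put
$$L=\kappa^{-1/2}\operatorname{chol}(\Sigma)\operatorname{chol}(\Sigma_T)^{-1}.$$
This matrix is lower triangular, its diagonal entries exceed one, and $L(\kappa\Sigma_T)L'=\Sigma$.

For $n<k\le N-n$, choose $h_k$ so that $|\ell_k'x|<h_k/2$ on $\mathcal K_{\rm in}$. For every $k$, set
$$\mathcal I_{\alpha k}=\ell_k'x_\alpha+(-hh_k/2,\ hh_k/2).$$
If $\eta(T)$ lies in the interior of cell $\alpha$, then $y_k\in\mathcal I_{\alpha k}$ for all $k$, by Lemma 7.

Apply Lemma 4 with $p=q=n$, $d_\alpha=L\hat x_\beta-x_\alpha$, and $D$ a large multiple of $1/h$. Property 3 gives (8) outside its two exceptions. In the first exception the offsets are equal, so (8) holds there too. In the second, $k=N+1-j$, and $o_{\alpha k}+\mathcal I_{\alpha k}$ has center
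$$\ell_k'L\hat x_\beta-\sum_{i>k}a_{\alpha i}\ell_k'b_i.$$
The sum is the same for two words $\beta,\tilde\beta$ that agree before position $j$. Their centers thus differ by $hh_kL_{jj}(\beta_j-\tilde\beta_j)$, and (8) follows from $L_{jj}>1$.

*Step 3: realization.* By (9), $\xi(T)=L\hat x_\beta+O(h)$ on the retained cells. The remaining mass has Gaussian decay in $1/h$, while (10) is polynomial in $1/h$. For small $h$ and fine mollification, $\operatorname{Cov}\xi(T)$ is therefore uniformly close to $\Sigma$. With this family fixed, the same is true for all small $\epsilon>0$. Lemma 3, with $V$ as large as the required probability demands, and Lemma 2 complete the proof. $\square$

## 6 Examples

### 6.1 Bouncing Ball

For a ball of unit mass with state $(z,v)$ and a vertical force, (A1) and (A2) hold, $S=-rI$, and $P(T)=0$. For $0<r<1$, every positive definite covariance is therefore attainable in open loop, at any mean above the floor.

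This covers the task in [1], which has $r=0.6$, $\epsilon=0.5$ and
$$m_0=(5,1.5)',\quad\Sigma_0=0.2I,\qquad m_T=(2.5,0)',\quad\Sigma_T=0.05I.$$
Conditioning on $z(0)>0$ removes less than $10^{-27}$ of the mass, so $\Delta_0\approx0.04$.

*Number of impacts.* Since $r^4\Delta_0\approx0.0052$ exceeds $\det\Sigma_T=0.0025$, one impact is never enough. For weak noise, two suffice. To see this, place kicks at $T-s$ and $T$, with
$$f_1(y)=-r\kappa_1y,\qquad f_2(y)=-r\kappa_2y+\lambda\sin\omega y.$$
For $\epsilon=0$ the terminal position is $r^2((1+\kappa_1s)\xi_1+s\xi_2)$, where $\xi$ is the state before the first kick. For small $s$, the gain $\kappa_1$ sets its variance, and $\kappa_2$ then sets the cross-covariance.

With $\lambda=0$ the determinant is about $0.04r^8<0.0007$, which is below the target. As $\omega\to\infty$, the sine adds $\lambda^2/2$ to the velocity variance and leaves the other entries unchanged, by the Riemann–Lebesgue lemma. The parameters $\kappa_1,\kappa_2,\lambda$ depend continuously on the target, so Lemmas 3 and 2 apply.

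*Energy.* Precise open-loop steering is necessarily expensive. Fix $\epsilon$ and a target mean with height $z_T>0$. Let $\Sigma_T=\delta^2I$ and $s=64\delta^2/\epsilon$.

By Chebyshev's inequality, both coordinates end within $2\delta$ of their means with probability at least $1/2$. Paths with no contact in $[T-s,T]$ contribute less than $1/5$ to this event, because their velocity receives an independent Gaussian increment of standard deviation $8\delta$. So with probability at least $3/10$, the ball ends near the target after a last contact at some $\tau\ge T-s$. On such paths, as $\delta\to0$,
$$z(T)=-\int_\tau^T(t-\tau)u(t)\,dt+o(1)\quad\text{in probability}.$$
The Cauchy–Schwarz inequality gives
$$\int_0^Tu^2\,dt\ge(3-o(1))\,z_T^2\,(\epsilon/64)^3\,\delta^{-6}.$$
By comparison, the energy of feedback steering for the smooth linear model [3] grows like $\log(1/\delta)$.

### 6.2 A Chain of Masses

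Consider $d$ unit masses joined in a line by springs, so that $n=2d$. The input and the noise act on the first mass, and the last mass can hit the wall. The gap has relative degree $n$, which gives (A2) and observability. The same argument from the other end of the chain gives (A1).

The first $n-1$ derivatives of $c'Y$, together with $c'Y$ itself, determine $Y$. Hence $P(T)=0$. For $0<r<1$, a preplanned force at one end can thus give the whole noisy chain any positive definite covariance, in any time.

If $d\ge2$ and every mass has its own input and noise, the assumptions still hold. The threshold is then the nonzero solution $P(T)$ of (2).

For $r=1$, the flow and all the saltation matrices (5) are symplectic. The noise-free linearized model therefore conserves all $d$ symplectic eigenvalues of the covariance. By Theorem 2, the true system with weak noise reaches every covariance with $\det\Sigma_T>\Delta_0$, using $8d-4$ impacts.

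## 7 Conclusion

For linear stochastic systems with one wall, restitution in $(0,1)$, and the rank conditions (A1) and (A2), open-loop inputs reach the same closed set of terminal laws as feedback from a perfect gap sensor. Each impact contracts volume by $r^2$. Under observability, with weak noise, free mean and at least $4n-4$ impacts, all of that contraction can be used.

Three questions remain open: attainability when $\Sigma_T-P(T)$ is singular, the exact threshold for $N$ impacts at a fixed noise level, and the minimum open-loop energy. The inputs constructed here are large and were not optimized.

## Appendix A. Proof of Lemma 1

Let $\Lambda$ be the accumulated contact impulse, which vanishes before $\tau$. Variation of constants gives
$$X(t)-X^f(t)=b\Lambda(t)+\int_\tau^tAe^{A(t-s)}b\,\Lambda(s)\,ds.$$
Thus $v=\psi+\Lambda$, where
$$\psi(t)=c'AX^f(t)+\int_\tau^tc'A^2e^{A(t-s)}b\,\Lambda(s)\,ds$$
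is continuous. These formulas express $z$ and $v$ through $c'X^f$, its derivative, and $\Lambda$. They determine the impacts successively. After closure, $\Lambda=-\psi$ is a Volterra equation of the second kind and has a unique solution. This proves causality and measurability.

Let $\Omega=\sup_{[\tau,t]}|\psi|$. The first impact speed is at most $\Omega$. Between consecutive impacts, $v$ changes sign and has the same increments as $\psi$, so later impact speeds are at most $2\Omega$. Hence $|v(t)|\le4\Omega$ and $|\Lambda(t)|\le5\Omega$, also after closure. Gronwall's inequality gives the bound. $\square$

## Appendix B. Proof of Lemma 3

*The input.* Let $\chi$ vanish for negative times and equal $e^{As}b$ for small $s\ge0$. After that, let a smooth input drive it to zero along $\dot\chi=A\chi+Bu$, in less time than separates any kick from the next kick or from $T_1$. Define $\bar x$ as
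$$x^0+(1+r)V\sum_k\chi(\cdot-t_k)$$
raised by a smooth function $w$, and use the corresponding input. Then $\bar x$ follows the noise-free flow, with jumps $(1+r)Vb$ at the times $t_k$.

Put $F_k(y)=\int_0^yf_k$. Choose $w$ equal to zero near $0$ and to $V^{1/4}$ near $T_1$, so that $\bar z=c'\bar x$ satisfies $|\dot{\bar z}|\le CV$ and the following.

(i) From time $e^{-V}$ until $\bar z$ first reaches $V^{1/4}$, we have $\dot{\bar z}\ge V/2$.

(ii) In the $k$th *window* $|s|\le V^{-3/4}$,
$$\bar z(t_k+s)=-Vs-\frac{F_k(Vs)}{(1+r)V}+\mathbf 1_{\{s\ge0\}}(1+r)V\,c'e^{As}b.$$

(iii) After the initial rise and outside the windows, $\bar z\ge rV^{1/4}/2$.

The last term in (ii) is supplied by $\chi$, so $w$ is smooth. At the two ends of a window, (ii) gives $V^{1/4}+o(1)$ and $rV^{1/4}+o(1)$. The conditions are therefore compatible. Gluing with fixed cutoff functions makes the input continuous in $\theta$.

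*Typical paths.* Consider the event that $|Y(0)|+\sup|W|\le V^{1/8}$, that $W$ oscillates by at most $V^{-1/8}$ in each window, and that $z(0)\ge V^2e^{-V}$. Its complement has probability smaller than every negative power of $V$. On this event $|\xi|\le CV^{1/8}$. We show by induction that $X-\bar x=\xi+O(V^{-1/8})$ outside the windows.

The gap moves by at most $CVe^{-V}$ before time $e^{-V}$. Together with (i) and (iii), this excludes contacts outside the windows.

Within window $k$, continue the branches of $\bar x$ before and after its jump across the whole window. They differ by $(1+r)Ve^{As}b$. Until a contact, the deviation $\xi^-$ of $X$ from the first branch is $\xi(t_k^-)+O(V^{-1/8})$, and
$$z=c'\xi^--Vs+O(V^{-1/2}),\qquad v=c'A\xi^--V-\frac{f_k(Vs)}{1+r}.$$
An impact therefore occurs, at $Vs=c'\xi(t_k^-)+O(V^{-1/8})$. By (4b), the deviation from the second branch just after it is
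$$\xi^--(1+r)bc'A\xi^-+bf_k(Vs)+(1+r)V(I-e^{As})b.$$
The last term equals $-(1+r)(Vs)Ab+O(V^{-1/2})$. The deviation is thus
$$S\xi(t_k^-)+bf_k(c'\xi(t_k^-))+O(V^{-1/8}).$$
For the rest of the window $v=rV+O(V^{1/4})>0$, so there is no second contact. This completes the induction.

*Other paths.* The wall-free solution is
$$X^f(t)=Y(t)+\bar x(t)-(1+r)V\sum_{t_k\le t}e^{A(t-t_k)}b.$$
Its gap velocity is at most $C(V+\sup|Y|)$. By Lemma 1, the same bound holds for $|X(T_1)-\bar x(T_1)|$ on every path. The exceptional event therefore contributes $o(1)$ in $L^8$. $\square$

## Appendix C. Proof of Lemma 4

*Density.* For the relevant spacing $s$,
$$\ell_k'b_{k-1}=c'e^{As}b,\qquad\ell_k'b_{k+1}=r^{-2}c'e^{-As}b.$$
These are nonzero analytic functions, because $c'Ab=1$.

Also, $b_k=\Phi(T_1,t_{k+1}^-)e^{A(t_{k+1}-t_k)}b$. By (A1), the vectors $e^{As}b$ span $\mathbb R^n$ as $s$ ranges over any interval. Choosing the spacings backward, we can make any given $n$ consecutive $b_k$ independent. Regularity thus fails only on the zeros of finitely many nonzero analytic functions.

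*Construction.* No distinct labels are tied at the indices $p,\dots,N+1-q$, and there are at least $n$ such indices. First take all $d_\alpha=0$. Consider two labels and an index $k$ at which property 3 requires separation.

If $k\le N+2-q-n$, the two labels are not tied at $k-1$. Add one to the $(k-1)$th kick of the first label and of all labels tied to it there. Restore property 1 using the $n$ indices ending at $N+1-q$, all of which are at least $k$. This *move* preserves property 2 and changes the difference of the offsets by $\ell_k'b_{k-1}\ne0$.

Otherwise $k\ge p+n-1$, by the assumption on $N$, and the two labels are not tied at $k+1$. Make the same move at $k+1$, and restore property 1 using the indices $p,\dots,p+n-1$. Since $\ell_k'b_k=0$, the difference of the offsets changes by $-\ell_k'b_{k+1}\ne0$.

Combine all distinct moves with independent coefficients, uniform on $[0,\Gamma]$. Each label takes part in at most $2N$ moves, so all kicks are $O(\Gamma)$. There are at most $NM^2$ required differences, and each is smaller than $C_1D$ in modulus with probability $O(C_1D/\Gamma)$. For $\Gamma=CM^2D$, some outcome therefore makes all of them at least $C_1D$.

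Finally, add the solution of $\sum_ka_{\alpha k}b_k=d_\alpha$ supported on $p,\dots,p+n-1$. It is linear in $d_\alpha$ and changes the offsets by $O(D)$. Property 3 follows if $C_1$ was chosen large enough. $\square$

## Appendix D. Proof of Lemma 5

We may work before conditioning on $z(0)>0$. All variables are then centered Gaussian, so their $L^2$ and $L^8$ norms are equivalent. The estimate $Y(T_1)-\tilde Y(T_1)$ lies in the closed linear span of the gap process. It is therefore approximated arbitrarily well by a linear function of finitely many samples $c'Y(s_j)$, with $0<s_1<\dots<s_J<T_1$.

Put $p=2J$. Place kicks at $s_j$ and $s_j+\sigma$, and place $2n-3$ more at $T_1$. As $\sigma\to0$, $\eta$ tends to the process $\eta^0$ with jumps $S^2$ at the times $s_j$ and $S^{2n-3}$ at $T_1$. Moreover,
$$y_{2j-1}\to c'\eta^0(s_j^-),\qquad\frac{y_{2j}+ry_{2j-1}}{\sigma}\to c'AS\eta^0(s_j^-).$$
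Since $c'AS=-rc'A-(1+r)(c'A^2b)c'$, these limits determine $H\eta^0(s_j^-)$ linearly.

The matrix $S^2-I$ vanishes on $\ker H$. Before $T_1$, the difference $\eta^0-Y$ is therefore linear in the vectors $H\eta^0(s_j^-)$, and so are the samples $c'Y(s_j)$. Hence $\eta^0(T_1^-)-\tilde Y(T_1)$ is as close as we wish to a linear function of these vectors. The last kicks fix $\tilde Y(T_1)$, so the same holds for $\eta^0(T_1)-\tilde Y(T_1)$.

Fix a small $\sigma$ and the resulting matrix $K$. By continuity in the times and Lemma 4, a small perturbation makes the schedule regular and preserves the estimate. $\square$

## Appendix E. Proof of Lemma 6

First let the forcing $\int u+\sqrt\epsilon W$ be smooth, and exclude impacts at time $T$. On the initial states in question, the terminal map is locally smooth. It is injective, because the flow and each impact can be undone uniquely. By (5), its Jacobian after $k\le N$ impacts is $r^{2k}e^{T\operatorname{Tr}A}\ge J_N$. The change of variables formula gives the bound.

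A general forcing path is a uniform limit of smooth ones. Finitely many impacts with $v<0$ persist under this approximation, and the terminal states converge. Since $\mathcal E$ is open, Fatou's lemma passes the bound to the limit. Applying Fatou's lemma again, along horizons decreasing to $T$, includes impacts at time $T$. $\square$

## Appendix F. Proof of Lemma 7

For $\epsilon=0$, the forms $\ell_k'x$ are the readings $y_k$. The claim does not depend on the linear coordinates in which these are expressed.

Place the kicks $n,\dots,N-n+1$ at $T/2$. Moving outward on each side, use the spacings $s_j=\lambda^{2(n-j)}$, $j=1,\dots,n-1$, with $\lambda$ small. By observability, $x_i=c'A^{i-1}\eta(t_n^-)$ are coordinates. In them, $A$ is a companion matrix, and $S$ is lower triangular with diagonal part $S_0=\operatorname{diag}(-r,-r,1,\dots,1)$. The readings $y_n$ and $y_{N-n+1}$ are nonzero multiples of $x_1$.

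Fix $j\ge1$, and conjugate by $\Theta=\operatorname{diag}(1,s_j,\dots,s_j^{n-1})$. As $\lambda\to0$,
$$\Theta S\Theta^{-1}\to S_0,\qquad\Theta e^{\pm As_i}\Theta^{-1}\to I\quad(i<j),\qquad\Theta e^{\pm As_j}\Theta^{-1}\to e^{\pm A_0},$$
where $A_0$ is the upper shift matrix. The first row of $e^{\pm A_0}$ has no zero entry. Each of $y_{n-j}$ and $y_{N-n+1+j}$ therefore has the form
$$\sum_i(\gamma_i+o(1))\,s_j^{i-1}x_i,\qquad\text{with all }\gamma_i\ne0.$$

Write $x_i=\sigma_i\tilde x_i$, where $\sigma_i/\sigma_{i+1}=\lambda s_i$. The ratio of the coefficients of $\tilde x_{i+1}$ and $\tilde x_i$ has order $\lambda^{2(i-j)-1}$. It tends to infinity for $i\le j$ and to zero for $i>j$. After normalization, both readings thus converge to $\tilde x_{j+1}$.

With suitable widths, $\mathcal K_{\rm in}$ and $\mathcal K_{\rm out}$ consequently converge to the same cube in the coordinates $\tilde x$. Enlarge the widths of $\mathcal K_{\rm out}$ slightly and fix a small $\lambda$. The inclusion and the volume bound then hold strictly, so they survive a perturbation to a regular schedule. $\square$

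## References

[1] H. Yu, D. Frias Franco, A. M. Johnson, and Y. Chen. Optimal covariance steering of linear stochastic systems with hybrid transitions. arXiv:2410.13222, 2024.

[2] A. Hotz and R. E. Skelton. Covariance control theory. *Int. J. Control*, 46, 1987.

[3] Y. Chen, T. T. Georgiou, and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Trans. Automat. Control*, 61, 2016.

[4] Y. Chen, T. T. Georgiou, and M. Pavon. Steering state statistics with output feedback. arXiv:1504.00874, 2015.

[5] N. J. Kong, J. J. Payne, J. Zhu, and A. M. Johnson. Saltation matrices: The essential tool for linearizing hybrid dynamical systems. arXiv:2306.06862, 2023.

[6] D. Sternad, M. Duarte, H. Katsumata, and S. Schaal. Bouncing a ball: Tuning into dynamic stability. *J. Exp. Psychol. Hum. Percept. Perform.*, 27, 2001.

[7] R. Ronsse, P. Lefèvre, and R. Sepulchre. Sensorless stabilization of bounce juggling. *IEEE Trans. Robotics*, 22, 2006.

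[8] G. Council, S. Yang, and S. Revzen. Deadbeat control with (almost) no sensing in a hybrid model of legged locomotion. *Int. Conf. Advanced Mechatronic Systems*, 2014.

[9] J. Zhu, N. J. Kong, G. Council, and A. M. Johnson. Hybrid event shaping to stabilize periodic hybrid orbits. arXiv:2110.01123, 2021.

[10] M. A. Erdmann and M. T. Mason. An exploration of sensorless manipulation. *IEEE J. Robotics and Automation*, 4, 1988.

[11] S. Shahrokhi, A. Mahadev, and A. T. Becker. Algorithms for shaping a particle swarm with a shared control input using boundary interaction. arXiv:1609.01830, 2016.

[12] B. Kazandjian, E. Pozzoli, and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.

[13] A. Glutsyuk. Density of thin film billiard reflection pseudogroup in Hamiltonian symplectomorphism pseudogroup. *Israel J. Math.*, 2023.

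[14] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[15] P. D. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 24, 1971.

[16] C. S. Gardner. Bound on the energy available from a plasma. *Phys. Fluids*, 6, 1963.

[17] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.

[18] E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, 2nd edition, 2001.
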